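# Finite-sample tests of exponential memory for marked Hawkes processes with an unknown link function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the memory kernel of a Hawkes process is exponential when nothing is known about its link function. The null hypothesis states that the intensity of one component of a multidimensional marked point process is some Borel function of an exponentially weighted sum of past events. The sum has a single decay rate, its parameters lie in a given compact set, and its initial value is bounded by the length $T$ of the record. We construct a test, based on one trajectory, whose level is at most $\alpha$ for every $T\ge4$, without stationarity and without a model for the marks or the other components. Under first-moment and non-degeneracy conditions, it is consistent against every stationary ergodic alternative that has an intensity. At regular stationary null laws with a Lipschitz link, inhibition included, it detects departures of order $T^{-1/2}$ in every direction not tangent to the null. If the link is also bounded away from zero and second moments are finite, a version tuned to the law and the direction attains the asymptotic power envelope. No test has power if the decay rate may be arbitrarily small, or if the link may depend on two exponential sums.

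## 1 Introduction

**State of the art.** In a non-linear Hawkes process (Brémaud and Massoulié, 1996), past events are summed through a memory kernel, and a link function turns the sum into an intensity. Bonnet, Dion-Blanc and Sadeler Perrin (2024), abbreviated BDS below, study tests in the multidimensional marked model with exponential kernels and the positive-part link. The guarantees available for these tests are asymptotic and do not cover inhibition. BDS conclude by asking for a procedure that decides whether the kernel is exponential.

The usual tool for such a question is the time-change theorem (Ogata, 1988), which requires the compensator. The effect of estimating it can be removed asymptotically, by subsampling repeated trials (Reynaud-Bouret et al., 2014) or by a martingale transform of one stationary trajectory (Baars et al., 2025). Kling and Vetter (2024) propose a bootstrap. These procedures test the kernel and the link together, so a rejection does not say which one is wrong. The likelihood theory of Clinet (2020) and the semiparametric theory of Duverger and Rousseau (2026) also take the link as given.

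With a free link, the question becomes one of conditional independence: given one real variable, does the rest of the past matter? For independent observations and a continuous conditioning variable, Shah and Peters (2020) proved that no test has power above its level. The test of Christgau et al. (2023) for counting processes is asymptotic and needs estimators that converge at prescribed rates. The split likelihood ratio of Wasserman et al. (2020) is of no help here, because the likelihood is unbounded over all links.

**Our contribution.** We answer the question of BDS with a free link, under their assumption that the decay rate depends only on the receiving component. For a compact parameter set and a bounded initial state, we prove the following.

1. A test and a confidence set are valid in finite samples, for every Borel link and every behaviour of the rest of the network (Theorem 4.1).
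2. The test is consistent against all stationary ergodic alternatives satisfying the mild Assumption 2.2 (Theorem 4.2).
3. At the regular null laws of Assumption 2.3, the confidence set has radius $O_{\mathbb P}(T^{-1/2})$, and the test detects non-tangent departures of this order (Theorem 4.3).
4. With a link bounded away from zero and second moments, a tuned test with finite-sample level is asymptotically most powerful (Theorem 4.4).

Theorem 4.5 shows that the lower bound on the decay rate and the scalar nature of the state are both necessary.

The obstruction of Shah and Peters is avoided because an exponential sum returns to exactly the same values many times. Comparing these passages resembles the use of risk sets for modulated renewal processes (Cox, 1972; Oakes and Cui, 1994), which is justified asymptotically. The new step is to compare each instant only with the last few earlier passages. The comparison is then predictable, and it telescopes at every level, so its compensator is non-positive whatever the link. We calibrate it with a betting martingale, as in Ramdas et al. (2023). The two-step treatment of the parameter in Test 2 follows Berger and Boos (1994) and Chaudhuri and Zivot (2011).

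**Organization of the article.** Section 2 defines the model. Section 3 introduces the comparison between passages. Section 4 gives the tests and the main theorems, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 Exponential Hawkes processes with an unknown link

**Notation for point processes.** We observe on $(0,T]$, with $T\ge4$, the events $(T_k,z_k)$ of a $d$-dimensional marked point process. The label $z_k=(j_k,\kappa_k)$ records the component and a mark in a Polish space. Event times are distinct and locally finite. We test component 1. Its counting process is $N$, its intensity is $\lambda$, and $M_t=N_t-\int_0^t\lambda_s\,ds$. Time integrals without bounds are over $(0,T]$, and $|B|$ is the Lebesgue measure of $B$. "Is a function of" means "is almost surely equal to a Borel function of".

**The null hypothesis.** Let $\Theta\subset\mathbb R^p$ be compact. The first coordinate of $\theta\in\Theta$ is a decay rate $b\ge b_*>0$. Let $a_\theta(z)$ be a real Borel function of $(\theta,z)$. For $\zeta=(\theta,\xi)\in\Theta\times[-T,T]$, define the *state*

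$$X_t^\zeta=\xi e^{-bt}+\sum_{0<T_k<t}a_\theta(z_k)e^{-b(t-T_k)}.$$

The number $\xi$ accounts for the unobserved past.

**Definition 2.1.** The hypothesis $\mathrm H_0$ holds with parameter $\theta\in\Theta$ if, for some filtration $(\mathcal F_t)$ to which the events are adapted,

$$\lambda_t=F(X_t^{\theta,\xi}),\qquad 0<t\le T,$$

where $F:\mathbb R\to[0,\infty)$ is Borel and $\xi\in[-T,T]$ is $\mathcal F_0$-measurable.

The non-linear marked model of BDS with exponential mark functions corresponds to $a_\theta(j,\kappa)=a_je^{\gamma_j\kappa}$ and $F(x)=\max(m+x,0)$. The scale of $a_\theta$ can be absorbed in $F$.

**Stationary processes.** The next two assumptions are used only to study power.

**Assumption 2.2** (of order $q\ge1$).

(i) The events form a stationary ergodic marked point process on $\mathbb R$, with its natural filtration. Component 1 has an intensity $\lambda_t$, which is a stationary functional of the events before $t$.

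(ii) There is a function $A\ge1$ such that $|a_\theta|\le A$ and $|a_\theta-a_{\theta'}|\le A|\theta-\theta'|$ on $\Theta$, and $\sum_{0<T_k\le1}A(z_k)\in L^q$.

(iii) For every $\theta\in\Theta$, the stationary state $Y_t^\theta=\sum_{T_k<t}a_\theta(z_k)e^{-b(t-T_k)}$ satisfies $\mathbb P(Y_0^\theta=0)=0$.

By (iii) and formula (1) below, $Y_0^\theta$ has a density.

**Assumption 2.3** (regular null law). Assumption 2.2 holds for some $q>1$. We have $\lambda_t=F(Y_t^{\theta_0})$, where $F$ is Lipschitz and $\theta_0$ is an interior point of $\Theta$ at which each $\theta\mapsto a_\theta(z)$ is differentiable. With $\dot\lambda_t=F'(Y_t^{\theta_0})\,\partial_\theta Y_t^{\theta_0}$:

(i) for $\theta\ne\theta_0$, $\lambda_0$ is not a function of $Y_0^\theta$;

(ii) for $u\ne0$, $u\cdot\dot\lambda_0$ is not a function of $Y_0^{\theta_0}$.

The following results are proved in Appendix G. The first shows that a free link cannot disguise a non-exponential kernel. The second verifies Assumption 2.3 in the model of BDS.

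**Proposition 2.4.** Consider an unmarked process satisfying Assumption 2.2, with intensities $F_i\big(\sum_{T_k<t}\psi_{ij_k}(t-T_k)\big)$. Suppose that the $F_i$ are positive and continuous, and that $F_1$ is strictly monotone. Suppose also that the $\psi_{ij}$ are continuous on $[0,\infty)$ and dominated by a non-increasing integrable function. If $\lambda_0$ is a function of $Y_0^\theta$, then every $\psi_{1j}(s)$ is a multiple of $e^{-bs}$.

**Proposition 2.5.** Consider a stationary ergodic process with intensities

$$\lambda^i_t=\max\Big(m_i+\sum_{T_k<t}a_{ij_k}e^{\gamma_{ij_k}\kappa_k}e^{-b_i(t-T_k)},\,0\Big),$$

where $m_i,b_i>0$ and $a_{1j}\ne0$ for all $i,j$. The marks are real, i.i.d., independent of the past and non-constant. Take $\theta=(b,a_2,\dots,a_d,\gamma_1,\dots,\gamma_d)$ and $a_\theta(j,\kappa)=a_je^{\gamma_j\kappa}$, with $a_1=1$. If the true value is interior to $\Theta$ and Assumption 2.2(ii) holds for some $q>1$, then Assumption 2.3 holds.

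The same is true when the $\gamma_{1j}$ vanish and the $\gamma_j$ are removed from $\theta$. In that case, the only coefficient required to be non-zero is $a_{11}$.

## 3 Passages through a level and their theoretical properties

### 3.1 Comparing the present with earlier passages

Write $X=X^\zeta$. A *passage* through $x\ne0$ is a time $s$ with $X_s=x$. Between two events $\dot X=-bX$, so each level is passed at most once, and always at speed $b|x|$. A change of variables gives

$$\int f(t)\mathbf 1_{\{X_t\ne0\}}\,dt=\int_{\mathbb R\setminus\{0\}}\ \sum_{s:\,X_s=x}f(s)\,\frac{dx}{b|x|}.\tag{1}$$

Fix a countable algebra generating the Borel sets of labels. A *feature* is a process

$$g_t=\Gamma\big(n_1(t)\wedge K,\dots,n_K(t)\wedge K\big),\qquad n_i(t)=\#\{k:\ t-T_k\in(s_i,s_i'],\ z_k\in C_i\}.$$

Here $K$ is an integer, $0\le s_i<s_i'$ are rational, the $C_i$ belong to the algebra, and $\Gamma$ takes rational values in $[0,1]$. Only observed events are counted. A *probe* is a pair $\pi=(g,L)$ consisting of a feature and an integer $L\ge2$. There are countably many probes.

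Let $W_L=\{x:1/L\le|x|\le L\}$, and let $\tau_r(t)$ be the $r$-th most recent passage through the level $X_t$ in $(0,t)$. The *weight* of the probe is

$$w_t=w_t^{\pi,\zeta}=\mathbf 1_{\{X_t\in W_L\}}\Big(g_t-\frac1L\sum_{r=1}^Lg_{\tau_r(t)}\Big),\tag{2}$$

with the convention $g_{\tau_r(t)}=1$ when there are fewer than $r$ such passages. We have $|w|\le1$. The weight is predictable, since on $(T_k,T_{k+1}]$ it is a Borel function of $t$, $\zeta$ and the first $k$ events. Put

$$S^\pi(\zeta)=\int w\,dN,\qquad Q^\pi(\zeta)=\int w^2dN,\qquad R^\pi(\zeta)=\prod_{0<T_k\le T,\ j_k=1}\Big(1+\frac{w_{T_k}}{\sqrt T}\Big).$$

Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\log R^\pi(\zeta)\ge S^\pi(\zeta)/\sqrt T-N_T/T.\tag{3}$$

### 3.2 Removing the compensator

**Proposition 3.1.** On every trajectory, and for every Borel $F\ge0$ with $\int F(X_t)dt<\infty$,

$$-L\int_{W_L}\frac{F(x)}{b|x|}\,dx\ \le\ \int w_tF(X_t)\,dt\ \le\ 0.$$

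*Proof.* Let $t_1<\dots<t_n$ be the passages through $x\in W_L$, and set $g_{t_k}=1$ for $k\le0$. For $1\le r\le L$,

$$\sum_{k=1}^n(g_{t_k}-g_{t_{k-r}})=\sum_{k=n-r+1}^n(g_{t_k}-1)\in[-r,0].$$

Hence $\sum_kw_{t_k}\in[-L,0]$. Multiply by $F(x)$ and apply (1). ∎

Below, $\Phi$ is the standard Gaussian distribution function.

**Proposition 3.2.** Assume $\mathrm H_0$, let $\zeta$ be the true value, and let $\pi$ be any probe.

(a) $\mathbb E R^\pi(\zeta)\le1$.

(b) If $\beta>1-\Phi(c)$, there is $\eta=\eta(c,\beta)\in(0,1)$, depending on nothing else, such that for every number $V\ge\eta^{-2}$,

$$\mathbb P\big(S^\pi(\zeta)\ge c\sqrt V,\ |Q^\pi(\zeta)-V|\le\eta V\big)\le\beta.$$

*Proof of (a).* By Proposition 3.1, $R^\pi\le R^\pi\exp(-T^{-1/2}\int w\lambda\,dt)$. The right side is the stochastic exponential of $T^{-1/2}\int w\,dM$ at time $T$. This is a non-negative local martingale started at 1, so its mean is at most 1. ∎

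Part (b) is proved in Appendix A.

### 3.3 What the weights can detect

Under Assumption 2.2, let $v_t=v_t^{\pi,\theta}$ be the stationary weight. It is defined by (2) with the state $Y^\theta$, using all events and passages in $(-\infty,t)$.

**Proposition 3.3.** Under Assumption 2.2, fix $\theta\in\Theta$.

(a) For each feature $g$, we have $v_0\to g_0-\mathbb E[g_0\mid Y_0^\theta]$ almost surely as $L\to\infty$.

(b) If an integrable functional $Z$ of the events before 0 is not a function of $Y_0^\theta$, then $\mathbb E[v_0Z]>0$ for some probe.

The proof is in Appendix A.

## 4 Test procedures

### 4.1 A test of the kernel from one trajectory

Fix positive numbers $\alpha_\pi$ with $\sum_\pi\alpha_\pi=\alpha\in(0,1)$.

> **Test 1.** $\mathrm H_0$ against its complement.
> 1. Retain $\zeta\in\Theta\times[-T,T]$ if $R^\pi(\zeta)<1/\alpha_\pi$ for every probe $\pi$.
> 2. Let $\widehat\Theta$ be the set of $\theta$ for which some $(\theta,\xi)$ is retained.
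> 3. Reject $\mathrm H_0$ if $\widehat\Theta$ is empty.

Projections of Borel sets are universally measurable, so the events and suprema considered below are measurable after completion.

**Theorem 4.1** (level). If $\mathrm H_0$ holds with parameter $\theta$, then $\mathbb P(\theta\in\widehat\Theta)\ge1-\alpha$ for every $T\ge4$. In particular, Test 1 has level at most $\alpha$.

*Proof.* By Proposition 3.2(a) and Markov's inequality, the probe $\pi$ excludes the true $\zeta$ with probability at most $\alpha_\pi$. Sum over $\pi$. ∎

For a stationary process with $\lambda=F(Y^\theta)$, conditioning on $|Y_0^\theta|\le T$ bounds the error by $\alpha+\mathbb P(|Y_0^\theta|>T)$. Restricting $\Theta$ gives tests of the coefficient hypotheses of BDS that the marks have no effect, that a cross-interaction is absent, or that $b$ has a given value. A whole network is tested by treating each component at level $\alpha/d$.

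### 4.2 Consistency and local power

**Theorem 4.2** (consistency). Suppose that Assumption 2.2 holds with $q=1$. Let $\Theta'\subset\Theta$ be compact, and suppose that $\lambda_0$ is not a function of $Y_0^\theta$ for any $\theta\in\Theta'$. Then $\mathbb P(\widehat\Theta\cap\Theta'=\emptyset)\to1$ as $T\to\infty$. When $\Theta'=\Theta$, the power of Test 1 tends to one.

In the setting of Proposition 2.4, the test therefore detects every non-exponential kernel.

Now let $\mathbb P$ satisfy Assumption 2.3. For stationary predictable processes, write $\langle h,h'\rangle=\mathbb E[\lambda_0h_0h_0']$, with norm $\|\cdot\|$. A *local alternative in the direction $h$*, where $\|h\|<\infty$, is a family of laws $\mathbb P_T^h$ on $\mathcal F_T$ such that, under $\mathbb P$,

$$\log\frac{d\mathbb P_T^h}{d\mathbb P}=\frac1{\sqrt T}\int h\,dM-\frac{\|h\|^2}2+o_{\mathbb P}(1).\tag{4}$$

For example, suppose that $\inf F>0$ and that $H_t=\sum_{T_k<t}\psi(t-T_k,z_k)$ is square integrable. Adding $\psi/\sqrt T$ to the kernel gives a likelihood ratio of the form (4), with $h=F'(Y^{\theta_0})H/\lambda$; see Appendix E.

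**Theorem 4.3** (parametric rate). Suppose that Assumption 2.3 holds.

(a) $\sup_{\theta\in\widehat\Theta}|\theta-\theta_0|=O_{\mathbb P}(T^{-1/2})$, with $\sup\emptyset=0$.

(b) Suppose that $\lambda_0h_0-u\cdot\dot\lambda_0$ is not a function of $Y_0^{\theta_0}$ for any $u\in\mathbb R^p$. Then

$$\lim_{|s|\to\infty}\ \liminf_{T\to\infty}\ \mathbb P_T^{sh}(\text{Test 1 rejects})=1.$$

The condition in (b) excludes only the directions that, to first order, change the link or the parameter. Test 1 is the same for all laws and directions.

### 4.3 An asymptotically most powerful test

> **Test 2.** $\mathrm H_0$ against a chosen direction.
> 1. Choose a probe $\pi$ and $0<\varepsilon<\alpha/2$. Put $c=\Phi^{-1}(1-\alpha+2\varepsilon)$ and $\eta=\eta(c,\alpha-\varepsilon)$. Choose $V\ge\eta^{-2}$.
> 2. Run Test 1 at level $\varepsilon$.
> 3. Reject $\mathrm H_0$ if every retained $\zeta$ satisfies $S^\pi(\zeta)\ge c\sqrt V$ and $|Q^\pi(\zeta)-V|\le\eta V$.

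By Proposition 3.2, Test 2 has level at most $\alpha$ under all of $\mathrm H_0$, for every $T\ge4$ and all deterministic choices in step 1.

**Theorem 4.4** (power envelope). Suppose that Assumption 2.3 holds with $q=2$ and $\inf F>0$. Let

$$\sigma=\inf_{f,u}\big\|h-f(Y^{\theta_0})-u\cdot\dot\lambda/\lambda\big\|,$$

where $f$ is Borel and $u\in\mathbb R^p$, and assume $\sigma>0$.

(a) Any tests $\varphi_T$ of level $\alpha$ under $\mathrm H_0$ satisfy $\limsup_T\mathbb E_T^h\varphi_T\le\Phi\big(\sigma-\Phi^{-1}(1-\alpha)\big)$.

(b) There are choices of $(\pi,\varepsilon,V)$, depending on $T$, $\mathbb P$ and $h$, for which the power of Test 2 converges to this bound.

The proof of (a) uses only small smooth perturbations of $F$. Thus, requiring finite-sample validity over all Borel links does not lower the usual semiparametric power envelope.

### 4.4 Hypotheses that cannot be tested

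Take $d=1$ without marks, place an event at time 0, and write $X_t^{(b)}=\sum_{0\le T_k<t}e^{-b(t-T_k)}$.

**Theorem 4.5.** Consider either of the following null hypotheses, in which $F$ is an arbitrary bounded non-negative Borel function:

(a) $\lambda_t=F(X_t^{(b)})$ for some $b>0$;

(b) $\lambda_t=F(X_t^{(b_1)},X_t^{(b_2)})$, where $0<b_1<b_2$ are known.

For every $T$, a test of level $\alpha$ has power at most $\alpha$ against every law that is absolutely continuous with respect to the Poisson law on $(0,T]$.

## 5 Discussion

Exponential memory can be tested from one trajectory without knowing or estimating the link. The level guarantee also covers the cases in which Gaussian calibration of the maximum likelihood estimator is doubtful, such as a Poisson truth, a vanishing intensity or an unstable network.

Several limitations remain. The inputs of the tested component share one decay rate. The local results exclude constant links, at which $\theta$ is not identified. The tuning in Theorem 4.4(b) depends on the law at which power is optimized, and we do not prove that it can be learned from the data. Finally, the tests involve a search over a continuum of values of $\zeta$. We give no efficient algorithm for this search and no numerical study.

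## Appendix A. Proofs of Propositions 3.2(b) and 3.3

**Proposition 3.2(b).** Let $G$ be standard Gaussian. Choose a smooth $f$, with bounded derivatives, such that $\mathbf 1_{[c,\infty)}\le f\le1$ and $\mathbb Ef(G)<\beta$. The constants $C$ in this proof depend only on $f$. For $r\le1+2\eta$, set

$$U(y,r)=\mathbb Ef\big(y+\sqrt{1+2\eta-r}\,G\big).$$

Then $\partial_rU=-\frac12\partial_y^2U$, and Taylor's formula gives, for $|x|\le1$ and $r+x^2\le1+2\eta$,

$$|U(y+x,r+x^2)-U(y,r)-x\,\partial_yU(y,r)|\le C|x|^3.$$

Let $y_t=V^{-1/2}\int_0^tw\,dM$ and $r_t=V^{-1}\int_0^tw^2dN$, both stopped when $r$ first exceeds $1+\eta$. Since $1/V\le\eta$, we have $r\le1+2\eta$. Summing over the jumps,

$$\Big|U(y_t,r_t)-U(0,0)-\int_0^t\partial_yU(y_{s-},r_{s-})\,dy_s\Big|\le CV^{-1/2}r_t\le C\eta.$$

The stochastic integral is therefore a bounded local martingale, and has mean zero. Hence $\mathbb EU(y_T,r_T)\le\mathbb Ef(G)+C\eta$.

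On the event in the statement no stopping occurs, $y_T\ge c$ by Proposition 3.1, and $1+2\eta-r_T\le3\eta$. So $U(y_T,r_T)\ge1-C\eta$ there. The event thus has probability at most $\mathbb Ef(G)+C\eta$, which is below $\beta$ for small $\eta$. ∎

**Proposition 3.3.** (a) Write $Y=Y^\theta$. For $x\ne0$, let $\nu(x)$ be the expected number of passages through $x$ in $(0,1]$, and $\nu_g(x)$ the expected sum of $g$ over them. Both are finite. By (1) and stationarity,

$$\mathbb E[g_0f(Y_0)]=\int f(x)\,\nu_g(x)\frac{dx}{b|x|}$$

for bounded Borel $f$. Hence $\nu(Y_0)>0$ almost surely, and $\mathbb E[g_0\mid Y_0]=\nu_g(Y_0)/\nu(Y_0)$.

Fix $x$ with $\nu(x)>0$ and apply the ergodic theorem backwards in time. Almost surely, for every $t$, there are infinitely many passages through $x$ before $t$, and the average of $g$ over the last $L$ of them tends to $\nu_g(x)/\nu(x)$.

By Fubini's theorem, the levels with $\nu(x)>0$ at which this fails almost surely form a Lebesgue-null set. By (1), $Y$ spends zero time in that set. By stationarity, $Y_0$ almost surely lies outside it. Finally, $Y_0\in W_L$ for all large $L$.

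(b) The variable $Z'=Z-\mathbb E[Z\mid Y_0]$ is centred and non-zero, so $\mathbb E[Z'\mathbf 1_{\{Z'>0\}}]>0$. The counts used in the features generate the past. Hence every $[0,1]$-valued functional of the past is a limit of variables $g_0$ in $L^2$ of any finite measure. Some feature therefore satisfies

$$\mathbb E\big[(g_0-\mathbb E[g_0\mid Y_0])Z\big]=\mathbb E[g_0Z']>0.$$

Conclude by (a) and dominated convergence. ∎

## Appendix B. Estimates uniform in the parameter

We work under Assumption 2.2 with a fixed probe. The constants $C$ may depend on the probe, on $\Theta$ and on the law.

Cut $(0,T]$ into $n$ *pieces* $(u,u']$ at the integers, at the event times, and at all times $T_k+s_i$ and $T_k+s_i'$. On each piece the feature is constant, and every state is a multiple of $e^{-bt}$. Define

$$D_t=K_0\Big(1+\sum_kA(z_k)e^{-b_*|t-T_k|/2}\Big).$$

Choose the constant $K_0$ so large that at most $D_t$ pieces meet $[t-1,t+1]$ and, for $|s-t|\le1$,

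$$|Y_s^\theta|\le D_t,\qquad|Y_s^\theta-Y_s^{\theta'}|\le D_t|\theta-\theta'|,\qquad|X_t^\zeta-X_t^{\zeta'}|\le D_t|\zeta-\zeta'|.$$

We also have

$$|X_t^{\theta,\xi}-Y_t^\theta|\le(T+D_0)e^{-b_*t}.\tag{5}$$

The process $D$ is stationary, and $D_0\in L^q$ by Minkowski's inequality. Since $\log D$ is Lipschitz, both $n$ and $\sup_{0\le t\le T}D_t$ are at most $C\int_0^{T+1}D_t\,dt=O_{\mathbb P}(T)$.

**Lemma B.1.** Let $0<\rho\le1/(4L)$. Let $w,w'$ be the weights (2) built on $(0,T]$ from two pairs $(X,g)$ and $(X',g')$ of the above piecewise form. Call a piece *bad* unless $g=g'$ and $|X-X'|\le\rho$ on it, and let $n_{\rm bad}$ be the number of bad pieces. Then

$$|\{t:w_t\ne w_t'\}|\le C(\rho n+n_{\rm bad}).$$

Moreover, there is a predictable set $B$, determined by $X$, $\rho$ and the cut, such that $|B|\le C\rho n$, and $w=w'$ outside $B$ whenever $n_{\rm bad}=0$.

*Proof.* Let $B$ be the set of $t$ such that $|X_t|\ge1/(2L)$ and $X_t$ is within $2\rho$ of one of the following values:

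- $\pm L$ or $\pm1/L$;
- a one-sided limit of $X$ at a cut point $u<t$, such that $(u,t)$ contains at most $L$ passages through $X_t$.

Membership of $t$ depends only on the strict past. Each listed value determines an interval of levels of length $4\rho$. Each of these levels contributes at most $n$ times in the first case, and at most $L+1$ times in the second. Formula (1) gives $|B|\le C\rho n$.

For each bad piece, discard its times at which $X$ or $X'$ lies in $W_L$. Discard also the later times $t$ with $X_t\in W_L$ that are separated from the piece by at most $L$ passages through $X_t$. By (1), this removes measure at most $C$ per bad piece.

Let $t\notin B$ be a remaining time. If $t$ lies in a bad piece, both weights vanish. Otherwise, $X_t\in W_L$ if and only if $X_t'\in W_L$, and we may assume that both hold. By strict monotonicity, the current piece contains no earlier passage.

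Go back through the earlier pieces until $L$ passages of $X$ through $X_t$ have been found or time 0 is reached. None of the pieces met is bad, and the two end values of $X$ on each are more than $2\rho$ away from $X_t$. So each contains a passage of $X$ through $X_t$ if and only if it contains a passage of $X'$ through $X_t'$. Since $g=g'$ is constant on it, $w_t=w_t'$. ∎

**Lemma B.2.** Fix $\theta_1\in\Theta$ and let $v=v^{\pi,\theta_1}$. If $D_0\le T$ and $1/T\le\delta\le(8L)^{-2}$, then every $\zeta=(\theta,\xi)$ with $|\theta-\theta_1|\le\delta$ satisfies

$$|\{t\in(0,T]:w^\zeta_t\ne v_t\}|\le C\int_0^{T+1}D_t\Big(\sqrt\delta+\mathbf 1_{\{D_t>\delta^{-1/2}\}}+\mathbf 1_{\{t\le C\log T\}}\Big)dt.\tag{6}$$

Consequently, for every stationary integrable functional $Z$ of the process, almost surely,

$$\limsup_{T\to\infty}\ \sup_{|\theta-\theta_1|\le\delta,\ |\xi|\le T}\ \frac1T\int|w^\zeta-v|\,|Z|\,dt\le\varepsilon_Z(\delta),\tag{7}$$

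where $\varepsilon_Z(\delta)$ is deterministic and tends to 0 with $\delta$.

*Proof.* Ignoring the passages before time 0 changes $v$ only at the first $L$ passages through each level of $W_L$. By (1), these form a set of measure at most $C$.

Now apply Lemma B.1 with $\rho=2\sqrt\delta$. The observed and stationary features agree after a fixed time. By (5), a unit interval $(k,k+1]$ has no bad piece if it contains a time $t>C\log T$ with $D_t\le\delta^{-1/2}$. It has at most $D_t$ pieces for each of its points $t$. This proves (6).

For any $K$, the integral in (7) is at most $2K|\{w^\zeta\ne v\}|+2\int|Z|\mathbf 1_{\{|Z|>K\}}dt$. Apply (6) and the ergodic theorem, then take $K$ large and $\delta$ small. ∎

Let $\omega_T=\sup\{\int_B\lambda\,dt:B\subset(0,T],\ |B|\le1/T\}$. The same truncation shows that $\omega_T=o_{\mathbb P}(T)$. If $\lambda\le CD$, then $\omega_T=O_{\mathbb P}(1)$.

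**Lemma B.3.** Let $\ell\in\{1,2\}$, let $f$ be predictable with $|f|\le1$, and let $\eta_T\in(0,1/2]$ be deterministic. With probability tending to one, simultaneously for all $\zeta$,

$$\Big|\int\big((w^\zeta)^\ell-f\big)dM\Big|\le2\eta_T\int\big|(w^\zeta)^\ell-f\big|\lambda\,dt+C\Big(\frac{\log T}{\eta_T}+\omega_T\Big).$$

*Proof.* Let $H$ be predictable with $|H|\le2$, and let $0<\eta\le1/2$. Since $e^y-1-y\le y^2$ for $|y|\le1$, the exponential supermartingale gives

$$\mathbb P\Big(\int H\,dM>\eta\int H^2\lambda\,dt+x/\eta\Big)\le e^{-x}.\tag{8}$$

Take a $T^{-6}$-net of $\Theta\times[-T,T]$ with at most $T^C$ points. For each point $\zeta$ of the net, let $B_\zeta$ be the set of Lemma B.1 for $\rho=T^{-4}$.

With probability tending to one, $n$ and $\sup_{0\le t\le T}D_t$ are at most $T^{3/2}$. Then $|B_\zeta|\le1/T$, and $w^{\zeta'}=w^\zeta$ outside $B_\zeta$ whenever $|\zeta'-\zeta|\le T^{-6}$.

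Apply (8), with $x=C\log T$ and a union bound over the net, to $\pm((w^\zeta)^\ell-f)$ with $\eta=\eta_T$, and to $\mathbf 1_{B_\zeta}$ with $\eta=1/2$. This proves the claim on the net, and gives $N(B_\zeta)\le C(\omega_T+\log T)$. Passing from $\zeta$ to $\zeta'$ changes the left side by at most $2N(B_\zeta)+2\omega_T$, and the integral on the right by at most $2\omega_T$. ∎

## Appendix C. Proof of Theorem 4.2

Fix $\theta_1\in\Theta'$. Proposition 3.3(b) gives a probe with $\mu=\mathbb E[v_0\lambda_0]>0$. By (7) and the ergodic theorem, there is a deterministic $\delta>0$ such that, with probability tending to one, $\int w^\zeta\lambda\,dt\ge\mu T/2$ whenever $|\theta-\theta_1|\le\delta$ and $|\xi|\le T$.

Lemma B.3, with $f=0$ and $\eta_T=T^{-1/2}$, gives $\sup_\zeta|\int w^\zeta dM|=o_{\mathbb P}(T)$. By (3), the infimum of $\log R^\pi(\zeta)$ over this neighbourhood tends to infinity in probability. Finitely many such neighbourhoods cover $\Theta'$. ∎

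## Appendix D. Proof of Theorem 4.3

**Lemma D.1.** Under Assumption 2.3, fix a probe, and put $v=v^{\pi,\theta_0}$ and $J=\mathbb E[v_0\dot\lambda_0]$. Let $\delta_T\to0$. Uniformly over $|\theta-\theta_0|\le\delta_T$ and $|\xi|\le T$, with $u=\sqrt T(\theta-\theta_0)$,

$$\frac{S^\pi(\zeta)}{\sqrt T}=\frac1{\sqrt T}\int v\,dM-u\cdot J+o_{\mathbb P}(1)(1+|u|),\qquad\frac{Q^\pi(\zeta)}T=\|v\|^2+o_{\mathbb P}(1).$$

*Proof.* Write $w=w^\zeta$. Then $S^\pi(\zeta)-\int v\,dM$ equals

$$\int(w-v)dM+\int wF(X^\zeta)dt+\int w\big[F(Y^\theta)-F(X^\zeta)\big]dt+\int w\big[F(Y^{\theta_0})-F(Y^\theta)\big]dt.$$

*First term.* Here $\lambda\le CD$, so $\omega_T=O_{\mathbb P}(1)$. Lemma B.3 with $\eta_T=T^{-1/2}$ bounds the term by $O_{\mathbb P}(\sqrt T\log T)$. This suffices when $|\theta-\theta_0|\ge T^{-1/3}$, because then $|u|\ge T^{1/6}$.

For the remaining values, use (6) with $\delta=T^{-1/3}$ and the bound $\mathbb E[D_0\mathbf 1_{\{D_0>T^{1/6}\}}]\le CT^{-(q-1)/6}$. Together with Hölder's inequality, they give, uniformly,

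$$\int|w-v|\lambda\,dt\le2\,|\{w\ne v\}|^{1-1/q}\Big(\int\lambda^qdt\Big)^{1/q}=O_{\mathbb P}(T^{1-2\chi})$$

for some $\chi\in(0,1/2)$. Lemma B.3 with $\eta_T=T^{\chi-1/2}$ now bounds the term by $O_{\mathbb P}(T^{1/2-\chi}\log T)$.

*Second term.* It is bounded by a constant, by Proposition 3.1.

*Third term.* We have $|X_t^\zeta|\le L$ wherever $w_t\ne0$. By (5), the integrand is at most $C\min\{L+D_t,(T+D_0)e^{-b_*t}\}$ in absolute value. The integral is $O_{\mathbb P}(\log T)$.

*Fourth term.* Since $Y_0^{\theta_0}$ has a density, $F$ is almost surely differentiable there. By dominated convergence, with bound $CD_0$,

$$\mathbb E\sup_{0<|\theta-\theta_0|\le\delta_T}\frac{|F(Y_0^\theta)-F(Y_0^{\theta_0})-(\theta-\theta_0)\cdot\dot\lambda_0|}{|\theta-\theta_0|}\longrightarrow0.$$

Also $T^{-1}\int w\dot\lambda\,dt\to J$ uniformly, by (7). So the term is $-\sqrt T\,u\cdot J+o_{\mathbb P}(1)\sqrt T|u|$.

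Finally, $Q^\pi=\int w^2dM+\int w^2\lambda\,dt$. Apply Lemma B.3 with $\ell=2$ and $f=0$ to the first integral. For the second, use $|w^2-v^2|\le2|w-v|$, (7) and the ergodic theorem. ∎

**Part (a).** By Theorem 4.2 and Assumption 2.3(i), there is $\delta_T\to0$ such that $\widehat\Theta$ lies within $\delta_T$ of $\theta_0$ with probability tending to one.

By Assumption 2.3(ii) and Proposition 3.3(b), each unit vector $u$ satisfies $-u\cdot J^\pi>0$ for some probe. By compactness of the sphere, there are finitely many probes and $\mu>0$ such that $\max_\pi(-u\cdot J^\pi)\ge\mu|u|$ for all $u$. Lemma D.1 and (3) give

$$\max_\pi\log\big(\alpha_\pi R^\pi(\zeta)\big)\ge\mu|u|-O_{\mathbb P}(1)-o_{\mathbb P}(1)|u|.$$

The left side is negative at retained points, so $|u|=O_{\mathbb P}(1)$ uniformly over them.

**Part (b).** By the martingale central limit theorem, variables of the form $T^{-1/2}\int h\,dM$ are jointly asymptotically Gaussian under $\mathbb P$, with covariance $\langle\cdot,\cdot\rangle$. Le Cam's lemmas (van der Vaart, 1998, Chapter 6) and (4) then have two consequences. First, $\mathbb P_T^{sh}$ is contiguous to $\mathbb P$, so the preceding estimates hold under it. Second, the variables

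$$G_\pi=T^{-1/2}\int v^\pi dM-s\langle v^\pi,h\rangle$$

have under $\mathbb P_T^{sh}$ a centred Gaussian limit that does not depend on $s$.

For $(s,u)\ne0$, the integrable variable $s\lambda_0h_0-u\cdot\dot\lambda_0$ is not a function of $Y_0^{\theta_0}$. As in (a), there are finitely many probes and $\mu>0$ such that

$$\max_\pi\big(s\langle v^\pi,h\rangle-u\cdot J^\pi\big)\ge\mu(|s|+|u|)\quad\text{for all }(s,u).$$

Hence, uniformly over $|\theta-\theta_0|\le\delta_T$ and $|\xi|\le T$,

$$\max_\pi\log\big(\alpha_\pi R^\pi(\zeta)\big)\ge\mu(|s|+|u|)-\max_\pi|G_\pi|-C-o_{\mathbb P}(1)(1+|u|),$$

where $C$ does not depend on $s$. The probability that the right side is positive for all $u$ tends to one as $T\to\infty$ and then $|s|\to\infty$. ∎

## Appendix E. Proof of Theorem 4.4

**Likelihood expansion.** Let $h^T$ be stationary and predictable, with $h^T\to h$ almost surely and $|h^T|\le\bar h$, where $\|\bar h\|<\infty$. Multiplying the intensity of $N$ by $1+h^T/\sqrt T$ gives the likelihood ratio $Z_T$, where

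$$\log Z_T=\int\log\big(1+h^T/\sqrt T\big)dN-T^{-1/2}\int h^T\lambda\,dt.$$

The maximum of $\bar h$ over the events of $N$ in $(0,T]$ is $o_{\mathbb P}(\sqrt T)$. Therefore

$$\log Z_T=T^{-1/2}\int h^TdM-\frac{1+o_{\mathbb P}(1)}{2T}\int(h^T)^2dN.$$

Since $\|h^T-h\|\to0$, the martingale isometry and the ergodic theorem give the expansion (4).

**Part (a).** Fix $u\in\mathbb R^p$ and a smooth compactly supported $f$. Put $\theta_T=\theta_0+u/\sqrt T$ and $F_T=F\,(1+f/\sqrt T)$. The intensity $F_T(Y^{\theta_T})$ has the above form, with envelope $C(1+D/\lambda)$ and limit direction $h'=f(Y^{\theta_0})+u\cdot\dot\lambda/\lambda$.

Choose a stopping time $\tau\le T$ that turns the corresponding stochastic exponential $Z$ into a martingale and satisfies $\mathbb P(\tau<T)\le1/T$. Define $\mathbb Q_T$ by the density $Z_\tau$ up to time $\tau$. After $\tau$, let only component 1 fire, with a fixed mark and intensity $F_T(Y^{\theta_T})$. There is no explosion, because $F_T$ has linear growth.

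By Girsanov's theorem, $\mathbb Q_T$ conditioned on $|Y_0^{\theta_T}|\le T$ satisfies $\mathrm H_0$. The conditioning event has probability tending to one, so $\mathbb E_{\mathbb Q_T}\varphi_T\le\alpha+o(1)$. Moreover, $\mathbb Q_T$ satisfies (4) in the direction $h'$.

Under $\mathbb Q_T$, the log-likelihood ratio of $\mathbb P_T^h$ to $\mathbb Q_T$ is thus asymptotically $\mathcal N(-\frac12\|h-h'\|^2,\|h-h'\|^2)$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\|h-h'\|-\Phi^{-1}(1-\alpha))$. Smooth compactly supported functions are dense in $L^2$ of a finite measure, so the infimum of $\|h-h'\|$ is $\sigma$.

**Part (b).** Let $h^*$ be the component of $h$ orthogonal to the closed space of directions $f(Y^{\theta_0})+u\cdot\dot\lambda/\lambda$. Then

$$\|h^*\|=\sigma,\qquad\langle h^*,h\rangle=\sigma^2,\qquad\mathbb E[h_0^*\dot\lambda_0]=0.$$

Because $\lambda_0$ is a function of $Y_0^{\theta_0}$, the map $Z\mapsto Z-\mathbb E[Z\mid Y_0^{\theta_0}]$ is an orthogonal projection for $\langle\cdot,\cdot\rangle$. It fixes $h_0^*$ and annihilates constants. As in Appendix A, $h_0^*$ is a limit in norm of variables $c_1g_0+c_2$ with $c_1>0$. Apply the projection and Proposition 3.3(a). We obtain probes for which $v/\|v\|$ is arbitrarily close to $h^*/\sigma$.

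Fix $\varepsilon\in(0,\alpha/2)$. By Theorem 4.3(a) and contiguity, there is $K$ with the following property: for large $T$, with $\mathbb P_T^h$-probability at least $1-\varepsilon$, all points retained at level $\varepsilon$ satisfy $|u|\le K$. Now choose a probe such that

$$K|J|\le\varepsilon\|v\|,\qquad\langle v,h\rangle\ge(\sigma-\varepsilon)\|v\|,$$

and set $V=\max(T\|v\|^2,\eta^{-2})$.

By Lemma D.1 and contiguity, uniformly over $|u|\le K$ and $|\xi|\le T$, we have $Q^\pi/V\to1$ in probability and

$$\frac{S^\pi(\zeta)}{\sqrt V}\ge\frac1{\|v\|\sqrt T}\int v\,dM-\varepsilon-o_{\mathbb P}(1).$$

Under $\mathbb P_T^h$, the first term on the right is asymptotically Gaussian, with variance 1 and mean at least $\sigma-\varepsilon$. The lower limit of the power of Test 2 is therefore at least

$$\Phi\big(\sigma-2\varepsilon-\Phi^{-1}(1-\alpha+2\varepsilon)\big)-\varepsilon.$$

Let $\varepsilon$ decrease to 0 sufficiently slowly with $T$, and use (a) for the upper limit. ∎

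## Appendix F. Proof of Theorem 4.5

Fix $n$, and let $\varphi$ be the test restricted to trajectories $0=t_0<t_1<\dots<t_n<T$. It suffices to show that $\varphi\le\alpha$ almost everywhere. For $n=0$, take $F=0$. Let $n\ge1$.

For almost every trajectory, we first find disjoint Borel sets of states $O_0,\dots,O_n$ such that, on all nearby trajectories, the state lies in $O_k$ while exactly $k$ events have occurred after time 0.

In case (a), choose $b$ with $(n+1)bT<1$ and take $O_k=(k,k+1]$.

In case (b), put $b=b_1$. The quantity $b_1^{-1}\log X^{(b_1)}-b_2^{-1}\log X^{(b_2)}$ is constant between events. After $k$ events it equals

$$I_k=\frac1{b_1}\log\sum_{l=0}^ke^{b_1t_l}-\frac1{b_2}\log\sum_{l=0}^ke^{b_2t_l}.$$

For $k\ge1$ this is strictly decreasing in $t_k>t_{k-1}$. So $I_0,\dots,I_n$ are distinct almost everywhere, and disjoint neighbourhoods of these values define the $O_k$.

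Use the coordinates $y_k=\log X_{t_k}^{(b)}$, $1\le k\le n$, which form a smooth change of variables. Let $x$ denote the value of $X^{(b)}$. Define $F=K\mathbf 1_{\{\log x\le y_{k+1}\}}$ on $O_k$ for $k<n$, and $F=0$ elsewhere.

With probability tending to one as $K\to\infty$, the resulting null process has exactly $n$ events, with coordinates $y_k-bE_k/K$. Here the $E_k$ are independent standard exponential variables. Extending $\varphi$ by zero, we get $\mathbb E\varphi(y-bE/K)\le\alpha+o(1)$. At every Lebesgue point of the bounded function $\varphi$, the left side tends to $\varphi(y)$. ∎

## Appendix G. Proofs of Propositions 2.4 and 2.5

In both models, given the past at time 0, the interval $[0,s)$ is empty with positive probability. By stationarity and Fubini's theorem, an almost sure property of the past therefore still holds after appending an empty interval of length $s$, for almost every $s$. We call this the *gap principle*.

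**Proposition 2.4.** Put $U=Y^\theta$ and $a_j=a_\theta(j)$. Since $F_1$ is injective, $\sum_{T_k<0}\psi_{1j_k}(-T_k)=\Psi(U_0)$ for some Borel $\Psi$. By the gap principle, for almost every past and almost every $s$,

$$\Psi(U_0e^{-bs})=\sum_{T_k<0}\psi_{1j_k}(s-T_k).$$

The right side is continuous in $s$ and tends to 0. Since $U_0$ has a density, we may modify $\Psi$ on a null set so that it is continuous on an interval containing 0 and almost every value of $U_0$, with $\Psi(0)=0$.

All intensities are positive, so we may also insert one event of component $j$ in the gap. For almost every past and almost all $0<s<t$, this gives

$$\Psi(U_0e^{-bt}+a_je^{-bs})=\Psi(U_0e^{-bt})+\psi_{1j}(s),$$

with both arguments in that interval. Letting $t\to\infty$ yields $\psi_{1j}(s)=\Psi(a_je^{-bs})$. This vanishes if $a_j=0$.

If $a_j\ne0$, let $y$ range over a compact interval strictly between 0 and $a_j$. By continuity, $\Psi(y+x)-\Psi(y)=\Psi(x)$ for all small $x$ of one sign. A continuous function whose small increments do not depend on the base point is affine. Since $\Psi(0)=0$, $\Psi$ is linear between 0 and $a_j$. ∎

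**Proposition 2.5.** For each label $z$ with $a_\theta(z)\ne0$, the times at which $Y_t^\theta=-a_\theta(z)$ are countable. The marks are independent of the past, so the compensation formula shows that no non-zero jump of $Y^\theta$ lands at 0. By the gap principle, every component has positive rate. Since $a_1=1$, Assumption 2.2(iii) follows.

Let $b_0$ be the decay rate in $\theta_0$. If (i) of Assumption 2.3 fails at $\theta$, put

$$U=Y^\theta,\qquad H=Y^{\theta_0},\qquad I=H/|U|^{b_0/b}.$$

If (ii) fails at $u$, with first coordinate $u_b$, put

$$U=Y^{\theta_0},\qquad H=u\cdot\partial_\theta Y^{\theta_0},\qquad I=H/U-(u_b/b_0)\log|U|.$$

In both cases $I$ is constant between events.

The link $F(x)=\max(m_1+a_{11}x,0)$ is affine with non-zero slope near 0. So there is a Borel function $G$ such that $I_0=G(U_0)$ whenever $|Y_0^{\theta_0}|$ is small. By the gap principle, almost surely, $G(x)=I_0$ for almost all small $x$ with the sign of $U_0$. Hence $I$ is a deterministic constant $C_\pm$ for each sign that $U$ takes. It follows that $H=\Psi(U)$ at all times, where, respectively,

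$$\Psi(x)=C_\pm|x|^{b_0/b}\ \text{ with }C_\pm\ne0,\qquad\text{or}\qquad\Psi(x)=x\big(C_\pm+(u_b/b_0)\log|x|\big).$$

Let $a(z)$ and $a'(z)$ be the jumps of $U$ and $H$ at an event with label $z$. After a long gap all intensities are positive. The compensation formula and the gap principle therefore give

$$\Psi(x+a(z))=\Psi(x)+a'(z)$$

for almost every $z$ and almost all small $x$ of each sign that $U$ takes.

Choose $z$ in component 1, so that $a(z)\ne0$. Both sides are smooth for small $x\ne0$. Differentiating gives $\Psi'(x)\to\Psi'(a(z))$ as $x\to0$. This limit is finite, and it is non-zero in the first case. It forces $b=b_0$, respectively $u_b=0$, and shows that $\Psi(x)=Cx$ with a single constant $C$. Hence $a'=Ca$ almost everywhere.

In the first case, $a_{\theta_0}=Ca_\theta$. Since the marks are non-constant and the $a_{1j}$ are non-zero, the $\gamma_j$ coincide. Then $a_1=1$ gives $C=1$, so $\theta=\theta_0$.

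In the second case, $u_{a_j}+a_ju_{\gamma_j}\kappa=Ca_j$ for almost every $\kappa$, with $u_{a_1}=0$. Thus every $u_{\gamma_j}$ vanishes, $C=0$, and $u=0$.

Both conclusions are contradictions. When the $\gamma_j$ are absent, the last two steps use only $a_1=1$. ∎
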